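# Short Proofs of the Basic Convexity, Concavity and Affineness Properties of the Optimal Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

For the problem $\min_x f(x,\varepsilon)$ s.t. $x\in R(\varepsilon)$, with $f$ finite and $\varepsilon$ in a convex set, Fiacco and Kyparisis established three basic results. The optimal value $f^*$ is convex if $f$ is jointly convex and $R$ is essentially convex. It is concave if $f$ is jointly concave and $R$ is concave. If $f$ and $R$ are affine, then $f^*$ has both properties and the solution map is affine. This note proves these results, together with their hull and closure extensions, under the original hypotheses or weaker ones. The first two and their extensions each follow from one upper level set, and the third from one change of variables. The simplification concerns the extensions and the affine result. For plain convex or concave $R$, the argument is essentially the classical one.

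## 1. INTRODUCTION

Let $f:E^n\times E^k\to E^1$, let $R$ be a point-to-set map from $E^k$ to $E^n$, and let $S\subset E^k$ be convex. The problem

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad x\in R(\varepsilon)\qquad\qquad P(\varepsilon)$$

has optimal value and solution set

$$f^*(\varepsilon)=\inf_{x\in R(\varepsilon)}f(x,\varepsilon),\qquad S^*(\varepsilon)=\{x\in R(\varepsilon)\mid f(x,\varepsilon)=f^*(\varepsilon)\},$$

where $\inf\emptyset=+\infty$. The infimum may be unattained or equal to $-\infty$.

The report of Fiacco and Kyparisis (1982), cited below as FK, singles out three results as basic: Proposition 2.2 on convexity, Proposition 3.1 on concavity, and Proposition 4.2 on affineness. I take these three, with their hull and closure extensions, as its main theorem. They are proved here as follows.

| Subject | In FK | In this note |
|---|---|---|
| Convexity | Propositions 2.2, 2.4, 2.10 | Proposition 2.1 |
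| Concavity | Propositions 3.1, 3.4, 3.6; Remark 3.7 | Proposition 3.1 |
| Affineness | Propositions 4.2, 4.5 | Proposition 4.1, Corollary 4.2 |

No result of FK is used in the proofs. Section 3 also shortens the proof of their Proposition 3.8.

The ingredients have a long history. Convexity of $f^*$ for convex $f$ and $R$ is classical [Mangasarian and Rosen (1964), Rockafellar (1970)]. Its standard short proof projects an epigraph; recent treatments include Cunis (2021) and Chancelier and De Lara (2026). I claim no improvement on that proof. The invariance of suitable infima under convex hull and closure appears in FK, Remarks 2.5 and 3.5 [see also Rockafellar (1970, Thm. 32.2)], and the level sets below express the same fact. The change of variables in Section 4 is the idea behind the familiar rule that a support set of a Minkowski sum is the sum of the support sets [Schneider (2014, §1.7)]. The contribution here is to apply these ideas directly, so that the intermediate steps of FK become unnecessary.

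The following notation is used throughout. Given $\varepsilon_1,\varepsilon_2\in S$ and $\lambda\in(0,1)$, put $\mu=1-\lambda$ and $\varepsilon_0=\lambda\varepsilon_1+\mu\varepsilon_2$. For $i=0,1,2$, write

$$R_i=R(\varepsilon_i),\qquad f_i=f(\cdot,\varepsilon_i),\qquad v_i=f^*(\varepsilon_i),\qquad S_i^*=S^*(\varepsilon_i),$$

and let

$$A=\lambda R_1+\mu R_2,\qquad c=\lambda v_1+\mu v_2 .$$

Convexity of $f^*$ on $S$ means that always $v_0\le c$, with the convention $\infty-\infty=+\infty$. Concavity means that always $v_0\ge c$, with $\infty-\infty=-\infty$. Both inequalities are trivial when $\varepsilon_1=\varepsilon_2$.

The map $R$ is "convex," "concave" or "affine" on $S$ if always $A\subset R_0$, $A\supset R_0$ or $A=R_0$, respectively. The qualifier "essentially" restricts the requirement to $\varepsilon_1\ne\varepsilon_2$. The qualifiers "hull" and "closure" impose it on the maps $\operatorname{conv}R$ and $\operatorname{cl}R$, where conv is the usual convex hull.

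When $R_1$ and $R_2$ are nonempty, define

$$h(x_1,x_2)=\lambda f_1(x_1)+\mu f_2(x_2)\qquad\text{on } R_1\times R_2 .$$

The two variables can be minimized separately, so

$$\inf h=c,\qquad \operatorname{argmin}h=S_1^*\times S_2^*. \tag{1.1}$$

This remains true when an infimum is unattained or is $-\infty$, in which case both sides of the second equality are empty.

## 2. CONVEXITY OF THE OPTIMAL VALUE

Call $f$ "jointly convex" on a set $G\subset E^n\times E^k$ if the convexity inequality holds for every two points of $G$. This makes sense for nonconvex $G$, since $f$ is defined everywhere. A function is "quasiconcave" if its upper level sets are convex.

**Proposition 2.1**

Let $f$ be jointly convex on $\{(x,\varepsilon)\mid \varepsilon\in S,\ x\in R(\varepsilon)\}$. Then $f^*$ is convex on $S$ in each of the following cases:

1. $R$ is essentially convex on $S$.
2. $R$ is essentially hull convex on $S$, and $f(\cdot,\varepsilon)$ is quasiconcave on $E^n$ for each $\varepsilon\in S$.
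3. $R$ is essentially closure convex on $S$, and the restriction of $f(\cdot,\varepsilon)$ to $\operatorname{cl}R(\varepsilon)$ is upper semicontinuous for each $\varepsilon\in S$.

*Proof:* Take $\varepsilon_1\neq\varepsilon_2$ with $R_1,R_2$ nonempty, since otherwise $v_0\le c$ is trivial. The set $H=\{x\mid f_0(x)\ge v_0\}$ contains $R_0$. In case 2 it is convex, so it contains $\operatorname{conv}R_0$. In case 3 its intersection with $\operatorname{cl}R_0$ is closed, so it contains $\operatorname{cl}R_0$. Thus $A\subset H$ in every case, and

$$v_0\le f_0(\lambda x_1+\mu x_2)\le h(x_1,x_2)\qquad\text{on }R_1\times R_2 .$$

By (1.1), $v_0\le c$. ∎

## 3. CONCAVITY OF THE OPTIMAL VALUE

For concavity, the roles of $A$ and $R_0$ are exchanged. The only assumption needed on $R$ is that

$$R_0\subset\operatorname{cl}\operatorname{conv}A\qquad\text{for all }\varepsilon_1\ne\varepsilon_2\text{ in }S\text{ and }\lambda\in(0,1). \tag{3.1}$$

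Without the closure, this is hull concavity in the form studied by Fiacca, Nikodem and Papalini (1994).

Every concavity assumption on $R$ in FK, Propositions 3.1, 3.4, 3.6 and Remark 3.7, implies (3.1). Indeed, each of them gives the first inclusion in

$$R_0\subset\lambda\operatorname{cl}\operatorname{conv}R_1+\mu\operatorname{cl}\operatorname{conv}R_2\subset\operatorname{cl}\operatorname{conv}A .$$

The second follows by taking limits in the identity

$$\lambda\sum_j\alpha_jx_j+\mu\sum_l\beta_ly_l=\sum_{j,l}\alpha_j\beta_l(\lambda x_j+\mu y_l),$$

valid for convex weights $\alpha_j$ and $\beta_l$.

**Proposition 3.1**

If $f$ is jointly concave on $E^n\times S$ and $R$ satisfies (3.1), then $f^*$ is concave on $S$.

*Proof:* Take $\varepsilon_1\ne\varepsilon_2$. If $R_1$ or $R_2$ is empty, then so is $R_0$, and $v_0=+\infty$. Otherwise,

$$f_0(\lambda x_1+\mu x_2)\ge h(x_1,x_2)\ge c\qquad\text{on }R_1\times R_2,$$

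so $H=\{x\mid f_0(x)\ge c\}$ contains $A$. The set $H$ is convex. It is also closed, since a finite concave function on $E^n$ is continuous [Rockafellar (1970, Cor. 10.1.1)]. By (3.1), $H$ contains $R_0$, that is, $v_0\ge c$. ∎

The continuity theorem serves only to handle the closure in (3.1). It is not needed for concave or hull concave $R$, and in their closure version FK assume upper semicontinuity outright.

**Remark 3.2**

Condition (3.1) is necessary if $f^*$ is to be concave for every linear objective $f(x,\varepsilon)=a^Tx$. To see this, let $x\in R_0\setminus\operatorname{cl}\operatorname{conv}A$. If $A$ is empty, then $a=0$ gives $v_0=0<c=+\infty$. Otherwise, strict separation of a point from a closed convex set provides $a$ with

$$v_0\le a^Tx<\inf_{y\in A}a^Ty=c .$$

This is the usual support function argument. For related work on linear objectives, see Eichfelder, Gerlach and Rocktäschel (2022).

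The next example explains why Proposition 3.1 is not stated for concavity at a single point.

**Example 3.3**

Let $S=[0,1]$ and $f(x,\varepsilon)=|x|$, with $R(\varepsilon)=\{0\}$ for $\varepsilon<1$ and $R(1)=\{-1,1\}$. Both $f$ and $\operatorname{conv}R$ satisfy their concavity conditions along all segments issuing from $(0,0)$ and from $0$, respectively. Yet $f^*(0)=f^*(1/2)=0$ and $f^*(1)=1$, so $f^*$ is not concave at $0$. Hence the hull concave alternative in Proposition 3.13 of the 1982 report fails as printed.

The final result of this section is FK, Proposition 3.8. It concerns the problem

$$\min_{x\in M,\ z\in E^s} f(x,z,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)+\bar g(z)\ge0,$$

where $M$ is arbitrary and all functions are finite. The shift in $z$ used below is theirs. Their epigraph variable and orthogonal decomposition can be omitted.

**Proposition 3.4**

For each $x\in M$, let $f(x,\cdot,\cdot)$ be concave on $E^s\times S$ and let $g(x,\cdot)$ be convex on $S$. Let $\bar g$ be convex on $E^s$ and have no minimizer. Then the optimal value is concave on $S$.

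*Proof:* Let $(x,z)$ be feasible at $\varepsilon_0$. A finite convex function has a subgradient at every point [Rockafellar (1970, Thm. 23.4)]. A subgradient $a$ of $\bar g$ at $z$ is nonzero, since $z$ is not a minimizer. With $u=a/(a^Ta)$, it follows that $\bar g(z+tu)\ge\bar g(z)+t$ for all real $t$. For $i=1,2$, put

$$\gamma_i=g(x,\varepsilon_i),\qquad \gamma=\lambda\gamma_1+\mu\gamma_2,\qquad z_i=z+(\gamma-\gamma_i)u .$$

Then $\lambda z_1+\mu z_2=z$, and $(x,z_i)$ is feasible at $\varepsilon_i$ because

$$\gamma_i+\bar g(z_i)\ge\gamma+\bar g(z)\ge g(x,\varepsilon_0)+\bar g(z)\ge0 .$$

Therefore $f(x,z,\varepsilon_0)\ge\lambda f(x,z_1,\varepsilon_1)+\mu f(x,z_2,\varepsilon_2)\ge c$. As $(x,z)$ was arbitrary, $v_0\ge c$. ∎

## 4. AFFINENESS OF THE OPTIMAL VALUE AND OF THE SOLUTION MAP

With affine data, the problem at $\varepsilon_0$ is the problem of minimizing $h$, written in another variable. Its value and its solutions can therefore be read off together, without Sections 2 and 3.

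**Proposition 4.1**

Let $f$ be jointly affine on $E^n\times S$, and let $R$ be (essentially) affine on $S$. Then $f^*$ is both convex and concave on $S$, and $S^*$ is (essentially) affine on $S$.

*Proof:* Fix $\varepsilon_1,\varepsilon_2,\lambda$, with $\varepsilon_1\ne\varepsilon_2$ in the essential case, so that $R_0=A$. If $R_1$ or $R_2$ is empty, then $R_0$ is empty and the required relations are trivial. Otherwise, $m(x_1,x_2)=\lambda x_1+\mu x_2$ maps $R_1\times R_2$ onto $R_0$, and $f_0\circ m=h$. Thus $f_0$ on $R_0$ has the same infimum as $h$, and its minimizers are exactly the images of those of $h$. By (1.1),

$$v_0=c,\qquad S_0^*=m(S_1^*\times S_2^*)=\lambda S_1^*+\mu S_2^* .\qquad ∎$$

The assumption $S\subset\operatorname{dom}R$ made in FK is not needed.

**Corollary 4.2**

Let $f$ be jointly affine on $E^n\times S$. If $R$ is essentially hull affine or essentially closure affine on $S$, then $f^*$ is both convex and concave on $S$. If $R$ is (essentially) hull affine on $S$, then so is $S^*$.

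*Proof:* Each $f(\cdot,\varepsilon)$ is quasiconcave and continuous, so Propositions 2.1 and 3.1 give the first assertion.

For the second, let $x=\sum_j\alpha_jx_j$ be a convex combination of points of $R(\varepsilon)$ with positive weights. Then $f(x,\varepsilon)=\sum_j\alpha_jf(x_j,\varepsilon)\ge f^*(\varepsilon)$, with equality exactly when every $x_j$ lies in $S^*(\varepsilon)$. Hence the solution set over $\operatorname{conv}R(\varepsilon)$ is $\operatorname{conv}S^*(\varepsilon)$. Now apply Proposition 4.1 to $\operatorname{conv}R$. ∎

**Remark 4.3**

The second assertion is not stated in FK. It has no closure analogue, in agreement with their comment after Proposition 4.5. Take $S=E^1$ and $f(x,\varepsilon)=x$, with $R(0)=(0,1]$ and $R(\varepsilon)=[0,1]$ otherwise. Then $\operatorname{cl}R$ is affine, but $S^*(\pm1)=\{0\}$ and $S^*(0)=\emptyset$.

## 5. CONCLUDING REMARKS

In FK, Propositions 2.4, 2.10 and 3.4 each introduce an auxiliary problem, apply a basic result to it, and then show that the optimal value is unchanged. Proposition 3.6 repeats the basic calculation and relies on a double-sequence argument from Proposition 2.4. In Sections 2 and 3, all of this is replaced by the fact that a convex or closed set contains the convex hull or the closure of each of its subsets.

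The original proof of the affine result uses both the convexity and the concavity theorem. It then proves two separate inclusions for $S^*$, one of them by contradiction. Proposition 4.1 obtains the value and the solution set at once from the identity $f_0\circ m=h$.

The strict, uniform, polyhedral, homogeneous and pointwise variants in FK are separate statements and have not been reproved here.
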